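# Constraint-Guided Flow Matching Converges to Branched Transport and Collapses onto Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which distribution a flow model generates when it minimizes the flow-matching (FM) loss together with a terminal constraint or reward. Primal-Dual Flow Matching (PDFM) treats the FM loss as a substitute for the Kullback–Leibler divergence, and so aims at a reweighting of the data. We determine the actual answer for $L$-Lipschitz velocity fields in any dimension $d\ge2$, as $L\to\infty$. The excess FM loss, multiplied by $L^d$, $\Gamma$-converges with an explicit constant to a *branched transport* cost. In this cost, a group of samples moving together pays its speed to the power $d+2$, whatever its mass. We then describe the structure of every minimizer. Under a chance constraint, the model removes part of the infeasible data and places it on countably many points of the constraint boundary. Under a bounded reward whose gradient is nonzero almost everywhere, the entire generated distribution is atomic. In particular, no choice of multipliers makes exact minimization of the PDFM objective converge to its intended target.

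## 1 Introduction

Generative models used in science and control must produce samples that pass a feasibility test or earn a high reward, while staying close to the data. A common approach adds a terminal term to the usual training loss and relies on that loss to preserve fidelity. It is used for constrained flow matching [1, 2] and, with a stochastic sampler, for offline reinforcement learning [3].

Huan, Lu and Aeron [1] give this approach a precise target. They show that minimizing $\mathrm{KL}(Q\|P)$ subject to $P(\mathcal C)\ge b$ reweights the data law $Q$ inside and outside the constraint set $\mathcal C$. Their PDFM algorithm then replaces the divergence by the FM loss. Its guarantee assumes that the result is nearly optimal for the original Lagrangian [1, Assumption 4.3]. This leaves open what the FM loss actually charges for changing the generated distribution, and which distribution it selects.

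**Related work:** Existing theory gives (a) error bounds in terms of the FM loss, with constants that grow with the regularity bounds of the learned field [4, 5, 6], and (b) examples in which a small loss fails to control the sampler [7, 8, 9]. Neither identifies the optimum of a penalized objective. Appendix A discusses these works and the sources of our techniques.

Our **main contributions** are as follows.

1. We identify the cost that the FM loss assigns to a generated distribution (Theorem 3.1). *Every* distribution can be approximated with excess loss $O(L^{-d})$, and the optimal coefficient of $L^{-d}$ is a branched transport cost.
2. We prove that near-minimizers of FM-regularized objectives accumulate only at minimizers of this cost (Theorem 4.1). In all of these, the displaced mass ends on countably many points (Theorems 4.2 and 4.3). Mode collapse thus occurs with unlimited data and exact optimization.
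3. We deduce that the PDFM objective is inconsistent in this limit (Corollary 4.4). When it attains the requested satisfaction rate, it is no closer to its target in total variation (TV) than the unmodified data.

## 2 Constrained Generation Setup

Notation is collected in Appendix B. Let $d\ge2$, $m=d+2$, and $P_0=\mathcal N(0,I_d)$. Let $Q$ have a finite second moment. For independent $x_0\sim P_0$ and $x_1\sim Q$, let $p_t$ be the density of $x_t=(1-t)x_0+tx_1$, and put $u^*(x,t)=\mathbb E[x_1-x_0\mid x_t=x]$.

**Assumption 2.1.** The field $u^*$ is continuous on $\mathbb R^d\times[0,1]$. Its first and second derivatives in $x$ are continuous and bounded.

This holds whenever $Q$ is a compactly supported law convolved with $\mathcal N(0,\sigma^2I_d)$. Indeed, $u^*$ is then a linear term plus a multiple of the posterior mean of a bounded variable, whose derivatives are multiples of posterior cumulants.

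Write $\Lambda=\sup\|\nabla u^*\|$. Let $\Phi_t$ be the flow of $u^*$ and let $J_t=\nabla\Phi_t$. Then $J_t$, $J_t^{-1}$ and $\nabla J_t$ are bounded, and $p_t(\Phi_tz)=p_0(z)/\det J_t(z)$. The conditional FM loss of a field $u$ exceeds its minimum by

$$\mathcal E(u)=\int_0^1\!\!\int|u-u^*|^2\,p_t\,dx\,dt .$$

Let $U_L$ consist of the Borel fields that are $L$-Lipschitz in $x$ and have $\mathcal E(u)<\infty$. Each has a well-defined flow, and $P_u$ denotes the law generated from $P_0$ at time $1$. Convergence of laws means weak convergence on the compact space $S=\mathbb R^d\cup\{\infty\}$. We set $\Phi_t(\infty)=\infty$.

### 2.1 Problem Regimes and Learning Objectives

**Assumption 2.2.** The set $\mathcal C$ is nonempty, compact, and equal to the closure of its interior. Its boundary has Lebesgue measure zero, and $Q(\mathcal C)<b<1$.

The first regime is the chance-constrained problem

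$$\operatorname*{minimize}_{u\in U_L}\ \mathcal E(u)\quad\text{s.t.}\quad P_u(\mathcal C)\ge b. \tag{CON}$$

PDFM minimizes its Lagrangian. The intended solution [1, Lemma 2.2] is

$$P^\star=b\,Q(\cdot\mid\mathcal C)+(1-b)\,Q(\cdot\mid\mathcal C^c).$$

The second regime is reward maximization. By a *reward* we mean a bounded upper semicontinuous function $r:S\to\mathbb R$ with the following property: for all $x\in S$ and $\eta>0$, the point $x$ is in the closure of an open subset of $\mathbb R^d$ on which $r>r(x)-\eta$. Examples are $\mathbf 1_{\mathcal C}$ and any bounded continuous function on $\mathbb R^d$, extended to $\infty$ by its upper limit. For $\lambda>0$, consider

$$\operatorname*{minimize}_{u\in U_L}\ \mathcal E(u)-\lambda L^{-d}\int r\,dP_u. \tag{REW}$$

Theorem 3.1 shows that $L^{-d}$ is the scale at which the two terms compete. We call $(u_L)$ a sequence of *near-minimizers* if each $u_L$ is feasible and its objective is within $o(L^{-d})$ of the infimum.

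## 3 The Limiting Cost with Lipschitz FM Parameterization

We describe a sample by its *latent path* $\gamma\in\Omega=C([0,1];S)$, so that its position at time $t$ is $\Phi_t\gamma(t)$. Constant paths follow the data flow. A moving path needs the velocity correction $J_t(\gamma)\dot\gamma$.

An $L$-Lipschitz correction of size $a$ at one point dominates a cone around that point, and

$$\int(a-L|y|)_+^2\,dy=\kappa\,a^mL^{-d},\qquad \kappa=\frac{2\omega_d}{(d+1)(d+2)},$$

where $\omega_d$ is the volume of the unit ball. This price does not depend on how much generated mass lies at the tip of the cone. We therefore define

$$F(t,z,v)=\kappa\,p_t(\Phi_tz)\,|J_t(z)v|^{m}.$$

Call a path *admissible* if it is locally absolutely continuous on $\{t:\gamma(t)\ne\infty\}$. The *rate* of a finite or countable family of admissible paths is

$$W(t)=\sum_i\mathbf 1_{T_i}(t)\,F(t,\gamma_i(t),\dot\gamma_i(t)),\qquad T_i=\big\{t:\gamma_i(t)\notin\{\infty,\gamma_1(t),\dots,\gamma_{i-1}(t)\}\big\}.$$

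Each occupied position is counted once. Derivatives agree almost everywhere on coincidence sets, so the order of the paths is irrelevant.

The *action* $\mathcal A(\Gamma)$ of a family $\Gamma\subset\Omega$ is the supremum of $\int W\,dt$ over its finite subfamilies. It is $+\infty$ if some path is not admissible. A *plan* is a probability measure $\Pi$ on $\Omega$ under which $\gamma(0)\sim P_0$. Define

$$\mathcal B(P)=\inf\big\{\mathcal A(\operatorname{supp}\Pi):\ \Pi\text{ is a plan under which }\Phi_1\gamma(1)\sim P\big\}.$$

**Theorem 3.1.** *Under Assumption 2.1, the following hold.*

*(a) The infimum defining $\mathcal B$ is attained. The functional $\mathcal B$ is lower semicontinuous and bounded on the probability measures on $S$.*

*(b) If $u_L\in U_L$ and $P_{u_L}\to P$ along a sequence $L\to\infty$, then $\liminf L^d\mathcal E(u_L)\ge\mathcal B(P)$.*

*(c) For every $P$ there are $u_L\in U_L$ with $P_{u_L}\to P$ and $L^d\mathcal E(u_L)\to\mathcal B(P)$.*

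Theorem 3.1 says that the FM loss charges for the routes along which samples leave the data flow, and not for the mass on those routes. The cheapest way to change a distribution is to gather samples into groups and then move the groups. Gathering has finite cost because $m>d$. Parts (a) and (b) are proved in Appendix C, and part (c) in Appendix D.

## 4 Minimizers of Constrained and Reward-Guided Flow Matching

Assumption 2.1 holds throughout this section. Assumption 2.2 holds wherever $\mathcal C$ appears.

### 4.1 Convergence of Minimizers

The limit problems are

$$\operatorname*{minimize}_P\ \mathcal B(P)\quad\text{s.t.}\quad P(\mathcal C)\ge b, \tag{CON$_\infty$}$$

$$\operatorname*{minimize}_P\ \mathcal B(P)-\lambda\int r\,dP. \tag{REW$_\infty$}$$

**Theorem 4.1.** *The optimal values of (CON) and (REW), multiplied by $L^d$, converge to those of the corresponding limit problems. For near-minimizers $u_L$, every limit point of $P_{u_L}$ solves the limit problem. The same holds if (CON) is posed at levels $b_L\to b$.*

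Limit points exist because $S$ is compact. The proof is in Appendix D.

### 4.2 Collapse onto Atoms

**Theorem 4.2.** *Every solution of (CON$_\infty$) has the form*

$$P=Q|_{G^c}+\sum_j a_j\,\delta_{y_j},\qquad G\subset\mathcal C^c,\quad y_j\in\partial\mathcal C,\quad \sum_ja_j=Q(G)=b-Q(\mathcal C),$$

*where the sum is at most countable.*

**Theorem 4.3.** *Every solution of (REW$_\infty$) has the form $P=P_{\rm rest}+\sum_ja_j\delta_{y_j}$, with countably many $y_j\in S$ and $P_{\rm rest}\le Q$. The measure $P_{\rm rest}$ gives no mass to the points at which $r$ is differentiable with $\nabla r\ne0$. In particular, if $\nabla r$ exists and is nonzero almost everywhere, then $P$ is purely atomic for every $\lambda>0$.*

Theorem 4.2 shows that the gain in constraint satisfaction comes entirely from repeated copies of barely feasible samples. Theorem 4.3 shows that a reward with nonvanishing gradient collapses the whole distribution, however small $\lambda$ is.

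Both theorems concern *all* minimizers. This needs an argument because mass travels free along existing routes, so a group might conceivably split again at no cost. We exclude such splitting with a conservation law obtained by varying time. The proofs are in Appendix E.

### 4.3 Consequences for PDFM

**Corollary 4.4.** *Let $\lambda_L\ge0$ be arbitrary, and let $u_L$ be near-minimizers over $U_L$ of the PDFM Lagrangian $\mathcal E(u)+\lambda_L(b-P_u(\mathcal C))$.*

*(a) We have $\liminf\|P_{u_L}-P^\star\|_{\rm TV}\ge\min\{b-Q(\mathcal C),\,1-b\}$.*

*(b) If $P_{u_L}(\mathcal C)\to b$, then every limit point has the form in Theorem 4.2, and*

$$\liminf\|P_{u_L}-P^\star\|_{\rm TV}\ge b-Q(\mathcal C)=\|Q-P^\star\|_{\rm TV}.$$

*(c) If $\lambda_L$ is a fixed positive number, then $P_{u_L}(\mathcal C)\to1$ and $\mathrm{KL}(Q\|P_{u_L})\to\infty$.*

The corollary is compatible with the conditional guarantee in [1, Theorem 4.5]. It shows that the hypothesis of that guarantee does not follow from expressive fields and accurate optimization. Since $u^*\in U_L$ for $L\ge\Lambda$, part (c) implies that the suboptimality $\varepsilon$ in [1, Assumption 4.3] diverges for these minimizers.

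## 5 Illustrative 2-D Constrained Generation

In [1, Section 5.1], $\mathcal C$ is a union of two squares and $Q$ is the uniform law on $\mathcal C$ with added Gaussian noise. There $Q(\mathcal C)\approx96\%$ and $b=99.5\%$, and both of our assumptions hold. The intended solution spreads the additional $3.5\%$ of feasible mass over the squares in proportion to the data. By Theorems 4.1 and 4.2, the optimal excess FM loss is of order $L^{-2}$, and in the limit all of the additional mass sits on countably many points of the edges.

## 6 Conclusion

Over Lipschitz fields with a large Lipschitz bound, the FM loss acts as a branched transport cost. Optimizing it against a constraint or reward turns every displaced part of the distribution into atoms. Any fidelity that these methods retain in this regime must therefore come from another source, such as stronger smoothness restrictions or the optimization algorithm. Limitations are discussed in Appendix F.

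## Appendix A. Related Work

### A.1 Flow Matching

The Wasserstein bounds of [4, 5] have the form $W_2\le e^{O(1+L)}\sqrt{\mathcal E}$. The KL bound of [6], on which [1] relies, also requires a bound on the gradient of the divergence. Benton et al. [5] already remark that a nonsmooth field can concentrate samples on sets that the loss barely sees. Theorem 3.1 gives the exact asymptotic price of doing so.

Penalized FM is analyzed for particular velocity classes and constraint geometries in [10]. When the control energy is measured along the *generated* trajectories, one obtains an ordinary transport cost [11]. The FM loss is measured along the *data* path, which is why mass drops out of our limit.

### A.2 Branched Transport

Branched transport was introduced in [12, 13]. Plans on path space are developed in [14], and [15] gives a dynamic formulation. There a branch pays its speed times a fractional power of its mass. Our limit has mass exponent $0$ and speed exponent $d+2$. In [16], FM is used to imitate a precomputed branched solution, whereas here branching arises from the unmodified loss.

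Several ideas in the proofs have earlier sources:

- Dyadic irrigation trees are standard [12, 14].
- Moving small blobs through a dyadic hierarchy with fields of small support appears in Kumar's construction [17], which Lemma D.1 adapts.
- Rerouting paths after they meet is in the spirit of the single-path property [14].
- Lemma E.2 is a version of the du Bois-Reymond energy identity.

To our knowledge, the $\Gamma$-limit and the collapse theorems are new.

## Appendix B. Notations

| Symbol | Description |
|---|---|
| $\Phi_t,\ J_t,\ \Lambda$ | Data flow, its Jacobian, and the Lipschitz constant of $u^*$ |
| $\mathcal E,\ U_L,\ P_u$ | Excess FM loss, $L$-Lipschitz fields, generated law |
| $F,\ W,\ \mathcal A,\ \mathcal B$ | Lagrangian, rate, action, limiting cost |
| $D=\Phi_1^{-1}(\mathcal C)$ | Constraint set in latent coordinates |
| $r(\gamma)=r(\Phi_1\gamma(1))$ | Reward of a latent path |
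| $c,\ C$ | Positive constants independent of $L$ |

Two paths *meet* if they occupy the same point of $S$ at the same time.

## Appendix C. Proofs for the Action and the Lower Bound

### C.1 Properties of the Action

Put $K=(d+m)\Lambda$. Since $\partial_tJ_t=\nabla u^*J_t$,

$$F(0,z,v)=\kappa p_0(z)|v|^m,\qquad F(t,z,v)\le e^{K|t-s|}F(s,z,v). \tag{1}$$

The action is monotone and subadditive, and adding constant paths does not change it. It does not increase when paths are stopped or are spliced at meeting times, since every moving position was already counted. If $s$ is a nondecreasing Lipschitz time change, then by (1) the family $\{\gamma_i\circ s\}$ has rate at most

$$e^{K|s(t)-t|}\,s'(t)^m\,W(s(t)). \tag{2}$$

The *weighted length* of a curve is $l=\int p_0^{1/m}|dz|$. Traversing the curve in time $\tau$ at constant weighted speed has action at most $Cl^m\tau^{1-m}$.

**Lemma C.1.**

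*(i) A set of admissible paths with $\sup_\gamma\int_{\{|\gamma|\le R\}}|\dot\gamma|^2dt<\infty$ for every $R$ is relatively compact in $\Omega$. If paths $\gamma^n$ in this set converge to $\gamma$, then $\gamma$ is admissible, and $\dot\gamma^n\rightharpoonup\dot\gamma$ in $L^2$ on compact subintervals of $\{\gamma\ne\infty\}$.*

*(ii) The action is lower semicontinuous on $k$-tuples of paths. A family of finite action has compact closure with the same action.*

*Proof.* (i) For $\psi\in C_c^1(\mathbb R^d)$, the functions $\psi\circ\gamma$ are uniformly $\frac12$-Hölder. Sums of such $\psi$ and constants are dense in $C(S)$. Hence the paths are equicontinuous, and Arzelà–Ascoli applies. On a compact subinterval of $\{\gamma\neq\infty\}$, the $\gamma^n$ are eventually bounded in $H^1$. This gives the remaining claims.

(ii) By (1), paths of bounded action satisfy (i). Let $\gamma_i^n\to\gamma_i$ with bounded actions. The sets $T_i$ are relatively open. Take a finite union $E_i\subset T_i$ of compact intervals. For large $n$ we have $E_i\subset T_i^n$. On $E_i$, the factor $p_t(\Phi_t\gamma_i^n)$ converges uniformly and $J_t(\gamma_i^n)\dot\gamma_i^n$ converges weakly. Convexity gives lower semicontinuity of the integral over $E_i$. Let $E_i\uparrow T_i$. The statement about closures follows. ∎

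**Lemma C.2.** *Let $H$ be a cube of side $h\le1$. There are paths on $[0,\frac14]$ from every $z\in H$ to the center of $H$, depending measurably on $z$, with total action at most $Ch^m\sup_Hp_0$.*

*Proof.* Let $c_n(z)$ be the center of the dyadic subcube of side $2^{-n}h$ containing $z$. Divide $(0,\frac14]$ into intervals of lengths $c2^{-n/(d+1)}$, with larger $n$ occurring earlier. On interval $n$, move linearly from $c_{n+1}(z)$ to $c_n(z)$. There are $2^{(n+1)d}$ such segments. Their action is at most

$$C\,2^{nd}\,(2^{-n}h)^m\,2^n\sup_Hp_0=C2^{-n}h^m\sup_Hp_0 .$$

Sum over $n$. ∎

### C.2 Proof of Theorem 3.1(a)

Plans of bounded action are supported in a common compact set, by Lemma C.1. If $\Pi_n\to\Pi$, every path in $\operatorname{supp}\Pi$ is a limit of paths in $\operatorname{supp}\Pi_n$. Hence $\mathcal A(\operatorname{supp}\Pi)\le\liminf\mathcal A(\operatorname{supp}\Pi_n)$. This gives attainment and lower semicontinuity.

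For boundedness, apply Lemma C.2 in every cube of the unit grid. During $[\frac14,\frac12]$, move each center $z$ radially to $\infty$. This ray has weighted length at most $Cp_0(z)^{1/m}$, so the actions are summable over the cubes. We obtain a family of finite action joining every point to $\infty$ during $[0,\frac12]$. Its time reversal joins $\infty$ to every point during $[\frac12,1]$. Concatenate the two, drawing the endpoints independently from $P_0$ and $(\Phi_1^{-1})_\#P$. The resulting bound does not depend on $P$. ∎

### C.3 Proof of Theorem 3.1(b)

Pass to a subsequence on which $L^d\mathcal E(u_L)$ converges to its lower limit, which we may assume is finite. The field $e=u_L-u^*$ is $L_1$-Lipschitz, where $L_1=L+\Lambda$. Thus $|e(y,t)|\ge(|e(x,t)|-L_1|y-x|)_+$. For $M\le L_1\rho$, it follows that

$$L_1^d\int_{B(x,\rho)}|e|^2p_t\,dy\ \ge\ \Big(\inf_{B(x,\rho)}p_t\Big)\,h_M(|e(x,t)|),\qquad h_M(a)=\int_{|y|<M}(a-|y|)_+^2dy. \tag{3}$$

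The function $h_M$ is convex and nondecreasing, and $h_M(a)\uparrow\kappa a^m$ as $M\to\infty$.

A latent trajectory of $u_L$ satisfies $J_t(\gamma)\dot\gamma=e(\Phi_t\gamma,t)$. Since $h_1(a)\ge\omega_d(a-1)_+^2$, inequality (3) shows that all these trajectories together satisfy Lemma C.1(i). After passing to a further subsequence, their laws converge to a plan $\Pi$ with terminal law $P$.

Fix $\gamma_1,\dots,\gamma_k\in\operatorname{supp}\Pi$, and choose trajectories $\gamma_i^L\to\gamma_i$. Take finite unions of compact intervals $E_i\subset T_i$. For small $\rho$ and large $L$, the balls $B(\Phi_t\gamma_i^L(t),\rho)$, over those $i$ with $t\in E_i$, are disjoint at every time $t$. Sum (3) over these balls and integrate in time. Weak lower semicontinuity of convex integrals gives

$$\liminf L^d\mathcal E(u_L)\ \ge\ \sum_i\int_{E_i}\Big(\inf_{B(\Phi_t\gamma_i(t),2\rho)}p_t\Big)\,h_M\big(|J_t(\gamma_i)\dot\gamma_i|\big)\,dt .$$

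Let $\rho\downarrow0$, $M\uparrow\infty$ and $E_i\uparrow T_i$. Taking the supremum over finite subfamilies yields the lower bound $\mathcal A(\operatorname{supp}\Pi)\ge\mathcal B(P)$. ∎

## Appendix D. Proofs for the Upper Bound and Convergence of Minimizers

We first contract the mass in small cubes into tiny balls. We then carry the balls along polygonal approximations of the desired paths. Two operations are used repeatedly.

*Truncation.* Let $[y]_\varrho$ be the projection of $y$ onto the closed centered ball of radius $\varrho$. If $y(\cdot)$ is $\ell_1$-Lipschitz and $\varrho(\cdot)$ is $\ell_2$-Lipschitz, then $[y]_\varrho$ is $(\ell_1+\ell_2)$-Lipschitz.

*Change of coordinates.* For a latent field $f$, put $f^\sharp(x,t)=(J_tf)(\Phi_t^{-1}x,t)$. The latent trajectories of $u^*+f^\sharp$ solve $\dot z=f$. Moreover,

$$\operatorname{Lip}f^\sharp\le C(\operatorname{Lip}f+\sup|f|),\qquad\int|f^\sharp|^2p_t\le C\int|f|^2p_0. \tag{4}$$

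### D.1 Contracting Cubes

A *$\delta$-cube* is a set $\delta(k+[0,1]^d)$ with $k\in\mathbb Z^d$.

**Lemma D.1.** *Fix $\delta,\tau\in(0,1]$. For large $L$ there is an $L$-Lipschitz field $u$ on $\mathbb R^d\times[0,\tau]$ whose excess loss on this interval is at most $C\delta^2\tau^{1-m}L^{-d}$, with $C$ independent of $\delta$ and $\tau$. Outside a set of $P_0$-measure $o(1)$, its latent flow brings every point within $L^{-3}$ of the center of its $\delta$-cube.*

*Proof.* We build an $L$-Lipschitz latent field $f$ with $|f|\le CL$, the stated cost, and final radius $CL^{-5}$. By (4), using $cL$ in place of $L$ then proves the lemma. The field is $\delta\mathbb Z^d$-periodic, so its Gaussian integrals are at most $C$ times its averages over a period.

Set

$$h_n=2^{-n}\delta,\qquad N=\lceil m\log_2L\rceil,\qquad\epsilon=L^{-5},\qquad\tau_n=c\tau2^{-n/(d+1)},$$

with $c$ chosen so that $\sum_n\tau_n\le\tau/2$. Define a field $g_n$ coordinate by coordinate on each $h_n$-cube with center $\bar z$. Its $i$th component is $z_i-\bar z_i$ when $|z_i-\bar z_i|\le3h_n/8$, and returns linearly to zero at the faces. Then $g_n$ is $3$-Lipschitz and $|g_n|\le\sqrt d\,h_n$.

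We run stages $n=N,N-1,\dots,0$. After stage $n$, each retained point is within $\epsilon h_n$, in sup norm, of the center of its $h_n$-cube.

*Stage $N$.* Use $f=-(L/3)g_N$ for time $16\log L/L$. In each coordinate, the distance to the nearest face grows like $e^{Lt}$ until the inner interval is reached. The distance to the center then decays like $e^{-Lt/3}$. So the claim holds for all points initially at least $h_N/L$ from the faces, and we retain these points. The cost is at most $CL^2h_N^2\le C\delta^2L^{-d}$.

*Stage $n<N$.* Starting from $\theta=1$, solve

$$\dot\theta=-\min\{1/\tau_n,\ L\theta/6\}$$

until $\theta=\epsilon$. This takes time at most $\tau_n+30\log L/L$. The field $(\dot\theta/\theta)g_n$ is $L/2$-Lipschitz. It moves the sup-norm $\epsilon h_{n+1}$-neighborhoods of the $2^d$ child centers by $z\mapsto\bar z+\theta(z-\bar z)$. Their speed is at most $v=\sqrt d\,h_n|\dot\theta|$. Let $Y(t)$ be the union of these moving neighborhoods, and use

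$$f=\big[(\dot\theta/\theta)g_n\big]_\varrho,\qquad\varrho=\big(v-\tfrac L2\operatorname{dist}(\cdot,Y(t))\big)_+ .$$

This field is $L$-Lipschitz and produces the same motion on $Y(t)$. It is bounded by $v$, and is supported in $2^d$ balls per $h_n$-cube, each of radius $Ch_n/(\tau_nL)$. Since $\int v^2dt\le d\,h_n^2/\tau_n$, the stage costs at most

$$Ch_n^2\,\tau_n^{-(d+1)}L^{-d}\le C2^{-n}\delta^2\tau^{1-m}L^{-d}.$$

Sum over $n$. The total duration is at most $\tau/2+O(\log^2L/L)$, and we set $f=0$ afterwards. ∎

### D.2 Carrying Balls along Shared Routes

**Lemma D.2.** *Let $\gamma_1,\dots,\gamma_k:[\tau,1]\to\mathbb R^d$ be piecewise affine, with distinct initial points. For large $L$ there is an $L$-Lipschitz field on $\mathbb R^d\times[\tau,1]$ with excess loss at most $(\mathcal A(\gamma_1,\dots,\gamma_k)+o(1))L^{-d}$. Its latent flow carries $\bar B(\gamma_j(\tau),L^{-3})$ into $B(\gamma_j(1),o(1))$ for every $j$.*

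*Proof.* Choose a finite set $\mathcal T$ of breakpoints, including $\tau$ and $1$, with these properties. On each open piece all paths are affine, and any two are either identical or never equal. On the closure of the first piece they are all distinct.

*Separating the paths.* Let $\chi$ rise linearly from $0$ to $1$ on the first piece and equal $1$ afterwards. Since $d\ge2$, we can choose distinct vectors $\xi_j$ whose differences are not parallel to any nonzero relative velocity of the paths. Put $\zeta_j=\gamma_j+L^{-2}\chi\xi_j$. For large $L$, each pair $i\ne j$ satisfies one of the following on each piece:

- $\gamma_i\equiv\gamma_j$, in which case $\dot\zeta_i=\dot\zeta_j$ and $|\zeta_i-\zeta_j|\ge cL^{-2}$;
- $|\zeta_i(s)-\zeta_j(s)|\ge c\,(L^{-2}+\operatorname{dist}(s,\mathcal T))$.

The second bound is clear if $\gamma_i-\gamma_j$ has no zero on the closed piece. If it vanishes at an endpoint $s_0$, then

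$$\zeta_i-\zeta_j=(s-s_0)(\dot\gamma_i-\dot\gamma_j)+L^{-2}(\xi_i-\xi_j),$$

and the bound follows from linear independence.

*Slowing down at junctions.* Define $s:[\tau,1]\to[\tau,1]$ by $s(\tau)=\tau$ and

$$s'=\beta_L\min\big\{1,\ \sqrt L\,(L^{-2}+\operatorname{dist}(s,\mathcal T))\big\},$$

with $\beta_L$ chosen so that $s(1)=1$. Integration gives $\beta_L=1+O(\log L/\sqrt L)$ and $s(t)\to t$ uniformly. Let $z_j=\zeta_j\circ s$ and $B_j(t)=\bar B(z_j(t),L^{-3})$. These balls are disjoint, and

$$|\dot z_i-\dot z_j|\le C\sqrt L\,\operatorname{dist}(B_i,B_j).$$

Apply McShane's extension formula in each coordinate and clip the result. This gives a bounded Borel field $f$ that is $C\sqrt L$-Lipschitz and equals $\dot z_j$ on $B_j(t)$.

*Truncating to cones.* By (4), $f^\sharp$ is $\ell$-Lipschitz with $\ell=O(\sqrt L)$. Put $L_2=L-\Lambda-\ell$ and

$$\varrho(x,t)=\max_j\Big(|J_t(z_j)\dot z_j|+L^{-1}-L_2\,|x-\Phi_tz_j|\Big)_+,\qquad u=u^*+[f^\sharp]_\varrho .$$

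Then $u$ is $L$-Lipschitz. Each set $\Phi_t(B_j)$ has radius $O(L^{-3})$, so $\varrho\ge|f^\sharp|$ there. Hence the balls follow the $z_j$.

Group together the paths that are identical on the current piece. Within a group, the centers and heights of the cones differ by $O(L^{-2})$. One cone, raised by $O(1/L)$, therefore dominates the group. Integrating one cone per group and using (1), we get

$$L^d\int\varrho^2p_t\,dx\le e^{K|s(t)-t|}\,s'(t)^m\,W(s(t))+o(1)$$

uniformly in $t$. Integrate in time, using $s'\le\beta_L$. ∎

### D.3 Polygonal Approximation

**Lemma D.3.** *Let $\gamma_1,\dots,\gamma_k$ have finite initial points and action $A<\infty$. Let $O_j\subset\mathbb R^d$ be open sets whose closures in $S$ contain $\gamma_j(1)$. For $\tau\in(0,\frac14]$ and $\eta>0$, there are piecewise affine paths on $[2\tau,1]$ that start within $\eta$ of $\gamma_j(0)$, end in $O_j$, and have action at most $(1+C\tau)A+\eta$. Here $C$ depends only on $d$ and $K$.*

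*Proof. Step 1: removing $\infty$.* Choose $R_0$ larger than the norms of all finite endpoints. By uniform continuity, only finitely many components of the sets $\{|\gamma_j|>R_0\}$ reach radius $R_0+1$. Let $R>R_0+1$. In each component that reaches radius $R$, freeze the path between the first and last times at which $|\gamma_j|\ge R$. This does not increase the rate. Unless the frozen interval ends at time $1$, it creates one jump between two points of the sphere $|z|=R$.

Add a final jump into $O_j$. If $\gamma_j(1)$ is finite, this jump can be arbitrarily short. Otherwise, let it end in $O_j\cap\{|z|\ge R\}$. The number of jumps is bounded independently of $R$. Since $d\ge2$, any two points of $\{|z|\ge R\}$ are joined by a curve of weighted length $o(1)$ as $R\to\infty$.

Fill each jump with such a short curve while all other paths pause. Use pauses of equal length and total duration $\tau$. Run the original motion at speed $(1-3\tau)^{-1}$ in between, so that everything fits into $[2\tau,1]$. For large $R$, (2) bounds the new action by

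$$e^{3K\tau}(1-3\tau)^{1-m}A+\eta/2.$$

The new paths are bounded, so they lie in $W^{1,m}$ by (1). We again call them $\gamma_j$.

*Step 2: preserving coincidences.* For $x\in\mathbb R^k$, define $\sigma_\epsilon(x)$ by keeping the smallest entry fixed and replacing each gap $g$ between consecutive ordered entries by $(g-\epsilon)_+$. This map is continuous and piecewise affine, and moves each entry by at most $k\epsilon$. It makes any two entries within distance $\epsilon$ equal. Along a piecewise affine $x(t)$,

$$\Big|\frac d{dt}\big(\sigma_\epsilon(x)-x\big)_i\Big|\le\sum_{a,a'}|\dot x_a-\dot x_{a'}|\,\mathbf 1\{|x_a-x_{a'}|\le\epsilon\}. \tag{5}$$

Approximate each $\gamma_j$ by a piecewise affine path to within $\epsilon/2$, both uniformly and in $W^{1,m}$. Apply $\sigma_\epsilon$ in each spatial coordinate. If $w$ is the corresponding coordinate of $\gamma_a-\gamma_{a'}$, the $L^m$ norm of that term in (5) is at most

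$$\epsilon+\big\|\dot w\,\mathbf 1\{|w|\le2\epsilon\}\big\|_{L^m}.$$

This tends to zero, because $\dot w=0$ almost everywhere on $\{w=0\}$. The resulting paths thus converge to the $\gamma_j$ in $W^{1,m}$. They coincide whenever the $\gamma_j$ do, so their sets $T_i$ are contained in the original ones. The upper limit of their actions is therefore at most $\mathcal A(\gamma_1,\dots,\gamma_k)$. ∎

**Proposition D.4.** *Let $\mathcal A(\Gamma)<\infty$, $q\ge1$ and $\eta>0$. For all sufficiently small $\delta$, the following holds. Take any finitely many distinct $\delta$-cubes $H_j$, paths $\gamma_j\in\Gamma$ starting within $q\delta$ of their centers, and open sets $O_j\subset\mathbb R^d$ whose closures in $S$ contain $\gamma_j(1)$. Then there are $u_L\in U_L$ with*

$$\limsup L^d\mathcal E(u_L)\le\mathcal A(\Gamma)+\eta$$

*whose latent flows send $H_j$ into $O_j$, outside a set of $P_0$-measure $o(1)$.*

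*Proof.* Fix $\tau$ small in terms of $\eta$ and $\mathcal A(\Gamma)$. Lemma D.3 gives paths on $[2\tau,1]$ of action at most $\mathcal A(\Gamma)+\eta/2$, starting within $(q+1)\delta\le1$ of the centers $c_j$. Join each $c_j$ to its path by a segment during $[\tau,2\tau]$. These segments have action at most

$$C_q\,\tau^{1-m}\delta^m\sum_j\sup_{B(c_j,1)}p_0\ \le\ C_q'\,\tau^{1-m}\delta^2,$$

regardless of the number of cubes. Use Lemma D.1 on $[0,\tau]$ and Lemma D.2 on $[\tau,1]$. Both terms of order $\tau^{1-m}\delta^2$ are below $\eta/4$ for small $\delta$. ∎

### D.4 Proof of Theorem 3.1(c)

Let $\Pi$ attain $\mathcal B(P)$ and fix $\eta>0$. Partition $S$ into $n$ Borel cells of diameter at most $\eta$, in a fixed metric. Choose an integer $q$ with $2nq^{-d}\le\eta$. Group the $\delta$-cubes into cubical blocks of $q^d$ cubes, and keep the blocks meeting a fixed box of $P_0$-mass at least $1-\eta$. For small $\delta$, each cube in a retained block $H$ has mass at most $2q^{-d}P_0(H)$.

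For a cell $Y$, put $\pi(H,Y)=\Pi(\gamma(0)\in H,\gamma(1)\in Y)$. Lay out the numbers $\pi(H,Y)$ as consecutive half-open intervals in $[0,P_0(H))$. Do the same with the masses of the cubes in $H$. Assign each cube to the cell whose interval contains the left endpoint of the cube's interval. The mass assigned to $Y$ then differs from $\pi(H,Y)$ by at most $2q^{-d}P_0(H)$.

For a cube assigned to $Y$, choose a path in $\operatorname{supp}\Pi$ from $H$ to $Y$. Let $O_j$ consist of the finite points at distance less than $\eta$ from its endpoint. Apply Proposition D.4 with $q\sqrt d$ in place of $q$. The resulting latent terminal laws are eventually within $O(\eta)$ of that of $\Pi$ in the Prokhorov metric, and $\limsup L^d\mathcal E(u_L)\le\mathcal B(P)+\eta$. A diagonal argument and part (b) complete the proof. ∎

### D.5 Proof of Theorem 4.1

Both limit problems have solutions, by Theorem 3.1(a) and upper semicontinuity of $r$ and $\mathbf 1_{\mathcal C}$. If $P_{u_L}\to P$, then $\limsup\int r\,dP_{u_L}\le\int r\,dP$ and $\limsup P_{u_L}(\mathcal C)\le P(\mathcal C)$. With Theorem 3.1(b), this gives the lower bounds and feasibility of limit points. It remains to bound the optimal values from above. Let $\Pi$ be an optimal plan for the limit problem.

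*For (REW).* Choose finitely many $\delta$-cubes of total mass at least $1-\eta$. For each cube, take a path of maximal reward among the paths of $\operatorname{supp}\Pi$ that start in it. Choose $O_j$ on which $r\circ\Phi_1>r(\gamma_j)-\eta$, with $\gamma_j(1)$ in its closure. Proposition D.4 gives fields whose rescaled objective exceeds the limiting optimum by $O(\eta)$.

*For (CON).* Let $Z\subset\mathbb R^d$ be the set of finite starting points of paths in $\operatorname{supp}\Pi$ that end in $D$. It is closed and $P_0(Z)\ge b$. Every open neighborhood of $Z$ has mass strictly larger than $b$. Indeed, either $Z=\mathbb R^d$, or by connectedness the neighborhood contains a nonempty open set disjoint from $Z$.

We can therefore choose finitely many $\delta$-cubes, centered within $2\sqrt d\,\delta$ of $Z$, whose total mass exceeds $b$. Apply Proposition D.4 with $O_j=\operatorname{int}D$. The resulting fields satisfy $P_{u_L}(\mathcal C)\ge b_L$ for large $L$, at rescaled cost at most $\mathcal A(\operatorname{supp}\Pi)+\eta+o(1)$. ∎

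## Appendix E. Proofs for Collapse onto Atoms

### E.1 Selection and Conservation

Let $\Gamma$ have finite action. Define $V_\Gamma(z)$ as the largest reward of a path that starts at $z$ and is either constant or in the closure of $\Gamma$.

**Lemma E.1.** *The function $V_\Gamma$ is upper semicontinuous. Some plan has action at most $\mathcal A(\Gamma)$ and expected reward $\int V_\Gamma\,dP_0$.*

*Proof.* By Lemma C.1, the competing paths form a compact set of action $\mathcal A(\Gamma)$. This gives upper semicontinuity. We use the following selection theorem [18, Proposition 7.33]. If $X$ is metrizable, $Y$ is compact metrizable, and $f$ is upper semicontinuous on a closed subset of $X\times Y$, then a Borel map selects a maximizer of $f$ in each nonempty section over $X$. Select a best path from each $z$, and push $P_0$ forward. ∎

**Lemma E.2.** *Let $W\ge0$ be integrable on a compact interval $I\subset[0,1]$. Suppose that*

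$$\int_IW\,dt\le\int_Ie^{K|s(t)-t|}\,s'(t)^m\,W(s(t))\,dt$$

*for every increasing diffeomorphism $s$ of $I$. Then $W$ has a continuous version, and this version satisfies $W(t)\le e^KW(t')$ for all $t,t'\in I$.*

*Proof.* Take $s^{-1}=\mathrm{id}+\epsilon\psi$, with $\psi$ smooth and compactly supported in the interior of $I$. The right side becomes $\int e^{K|\epsilon\psi|}(1+\epsilon\psi')^{1-m}W$. Differentiating from both sides at $\epsilon=0$ gives

$$(m-1)\Big|\int\psi'W\Big|\le K\int|\psi|\,W .$$

Hence $W$ has an absolutely continuous version with $|W'|\le KW$. Apply Grönwall's inequality. ∎

### E.2 Optimal Routes Do Not Split

Fix a solution $P$ of either limit problem. Let $\Pi$ attain $\mathcal B(P)=:A$. In the constrained case, take $r=\mathbf 1_{\mathcal C}$ and $r_0=b$. In the reward case, take $r_0=\int r\,dP$. Call a family $\Gamma$ of finite action *sufficient* if $\int V_\Gamma\,dP_0\ge r_0$. By Lemma E.1 and optimality,

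$$\text{every sufficient family has action at least }A. \tag{6}$$

Let $\Gamma^*$ consist of the constant paths, the paths in $\operatorname{supp}\Pi$, and all splices of two paths of $\operatorname{supp}\Pi$ at a meeting time. This family is compact and has action $A$. Define $\Gamma_0\subset\Gamma^*$ as follows.

- In the constrained case, $\Gamma_0$ consists of the paths of $\Gamma^*$ that end in $D$.
- In the reward case, $\Gamma_0=\{\gamma\in\operatorname{supp}\Pi:r(\gamma)=V_{\Gamma^*}(\gamma(0))\}$. Here $\Pi(\Gamma_0)=1$, since otherwise Lemma E.1 would raise the reward at no cost.

In both cases, **two paths of $\Gamma_0$ that meet have the same reward**. In the reward case, this follows by splicing them in both orders.

Choose a sequence $\gamma_n\in\Gamma_0$ whose pairs $(\gamma_n(0),r(\gamma_n))$ are dense among all such pairs from $\Gamma_0$. Any family $\Gamma$ of finite action that realizes these pairs is sufficient. Indeed, upper semicontinuity gives $V_\Gamma(\gamma(0))\ge r(\gamma)$ for every $\gamma\in\Gamma_0$, and hence for $\Pi$-almost every $\gamma$.

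*Rerouting* is the following recursion. Let $s_n$ be the first time at which $\gamma_n$ meets one of $\tilde\gamma_1,\dots,\tilde\gamma_{n-1}$, with $s_n=\infty$ if there is none. The *parent* of $n$ is the smallest index met at that time. The path $\tilde\gamma_n$ follows $\gamma_n$ before $s_n$ and follows its parent afterwards.

By induction, $\tilde\gamma_n$ is made of pieces of paths in $\Gamma_0$ that all have reward $r(\gamma_n)$. The rerouted family therefore has the same starting points and rewards, and has action at most $A$.

**Lemma E.3.** *Suppose that $g_1,g_2\in\Gamma_0$ have different endpoints, and that they meet for the last time at $t_0$. Then both are constant on $[0,t_0]$.*

*Proof.* We have $t_0<1$, and we may assume $t_0>0$. Put $g_1,g_2$ first in the sequence. Leave these two unchanged and reroute the others.

Path $n\ge3$ contributes to the rate exactly during $[0,s_n)$. If its parent is $j\ge3$, then $s_n<s_j$, by minimality of the parent. So merge times increase along chains of parents. Divide the indices into three classes:

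- Class 0 contains $1$, $2$, and every index whose chain merges into $g_1$ or $g_2$ by time $t_0$.
- Class 1 contains every index whose chain merges into $g_1$ after $t_0$.
- Class 2 contains the remaining indices.

Split the total rate as $W_0+W_1+W_2$. The contribution of each $n\ge3$ goes to its own class. The rate of $\{g_1,g_2\}$ on $[0,t_0]$ goes to $W_0$. For $i=1,2$, the rate of $g_i$ on $(t_0,1]$ goes to $W_i$. Then

$$\int_0^1(W_0+W_1+W_2)\,dt\le A,\qquad W_0=0\ \text{ on }(t_0,1].$$

All paths in class 0 are at $g_1(t_0)$ at time $t_0$. They can continue along either $g_1$ or $g_2$ without changing their rewards. We use three variations.

1. Continue class 0 along $g_2$, and reparametrize class 1 on $[0,1]$. The two parts have rates at most $W_0+W_2$ and $W_1$ before the time change.
2. Continue class 0 along $g_1$, and reparametrize classes 0 and 1 together on $[0,1]$. The two parts have rates at most $W_2$ and $W_0+W_1$ before the time change.
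3. Reparametrize only class 0, and only on $[0,t_0]$. This affects only $W_0$.

Each variation preserves all starting points and rewards, so it gives a sufficient family. By (2), (6) and subadditivity, Lemma E.2 applies to $W_1$ on $[0,1]$, to $W_0+W_1$ on $[0,1]$, and to $W_0$ on $[0,t_0]$.

The first two applications show that $W_0$ has a continuous version on $[0,1]$. This version vanishes at $t_0$. The third application then gives $W_0=0$ on $[0,t_0]$.

So $g_1$ and $g_2$ have zero action on $[0,t_0]$. A path of zero action is locally constant wherever it is finite. By continuity, it is constant. ∎

**Lemma E.4.** *The nonconstant paths in $\Gamma_0$ have at most countably many endpoints.*

*Proof.* Choose one such path for each endpoint. By Lemma E.3, two chosen paths can coincide only while both are at rest. Their actions therefore add. Each action is positive, and every finite sum of them is at most $A$. ∎

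### E.3 Proof of Theorem 4.3

Almost every path belongs to $\Gamma_0$. The constant paths contribute a measure $P_{\rm rest}\le Q$. By Lemma E.4, the other paths contribute countably many atoms.

Put $\tilde r=r\circ\Phi_1$ and $Z_0=\{z:V_{\Gamma^*}(z)=\tilde r(z)\}$. The constant paths of $\Gamma_0$ start in $Z_0$. Suppose that $\tilde r$ is differentiable with nonzero gradient on a subset of $Z_0$ of positive measure. Let $z_0$ be a density point belonging to this subset.

Let $H$ be the cube of side $h$ centered at $z_0$, and put

$$y=z_0+\sqrt d\,h\,\frac{\nabla\tilde r(z_0)}{|\nabla\tilde r(z_0)|}.$$

For small $h$, we have $\tilde r(y)-\tilde r(z)\ge ch$ for all $z\in H$. Lemma C.2, followed by one segment, joins every point of $H$ to $y$ with action $O(h^{d+2})$.

Add these paths to $\Gamma^*$. This never lowers $V$, and it raises $V$ by at least $ch$ on $H\cap Z_0$, a set of mass at least $ch^d$. By Lemma E.1, the objective decreases by at least $c\lambda h^{d+1}-Ch^{d+2}$. This is positive for small $h$, which contradicts optimality. ∎

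### E.4 Proof of Theorem 4.2

Let $Z$ be the compact set of starting points of $\Gamma_0$. Then $D\subset Z$ and $P_0(Z)\ge b$. Also $A>0$, since $b>Q(\mathcal C)$.

*Step 1: paths touching $\operatorname{int}D$ are constant.* Stop every path of $\Gamma_0$ when it first reaches $D$. The stopped family is sufficient and moves only outside $D$. For any $\gamma\in\operatorname{supp}\Pi$, (6) therefore gives

$$A=\mathcal A(\Gamma^*)\ \ge\ A+\int_{\{\gamma\in D\}}F(t,\gamma,\dot\gamma)\,dt .$$

So $\dot\gamma=0$ almost everywhere on $\{\gamma\in D\}$. A path that touches $\operatorname{int}D$ is thus constant.

*Step 2: $P_0(Z)=b$.* Suppose that $P_0(Z)>b$. Reroute the entire dense sequence. By induction, any two rerouted paths that meet stay together afterwards. By (6), the rerouted family has action $A$, and its rate satisfies the hypothesis of Lemma E.2. Since $A>0$, this rate is everywhere positive. So for every $t>0$, some rerouted path $\tilde\gamma$ has positive action on $[0,t]$.

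Delete all paths located at $\tilde\gamma(t)$ at time $t$. No remaining path meets $\tilde\gamma$ during $[0,t]$, so the action strictly decreases. By equicontinuity, the deleted paths start in a closed ball $N_t\subset S$ whose radius tends to zero with $t$. Since $P_0$ is atomless and $S$ is compact, $P_0(N_t)\to0$.

The remaining family has $V=1$ on $Z\setminus N_t$. It is therefore sufficient for small $t$, which contradicts (6).

*Step 3: conclusion.* The paths ending in $D$ have $\Pi$-mass at least $b$ and start in $Z$. By Step 2, almost every path starting in $Z$ ends in $D$.

A path of $\operatorname{supp}\Pi$ starting outside $Z$ meets no path of $\operatorname{supp}\Pi$ that ends in $D$, since otherwise their splice would belong to $\Gamma_0$. The latter paths form a sufficient family, and so already have action $A$. The former path thus has zero action and is constant.

Consequently, up to null sets, the moving paths are exactly those starting in $Z\setminus D$. They have total mass $b-Q(\mathcal C)$. By Step 1 and Lemma E.4, they end on countably many points of $\partial D$. Take $G=\Phi_1(Z\setminus D)\cap\mathbb R^d$. ∎

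### E.5 Proof of Corollary 4.4

Consider any subsequence along which $b_L=P_{u_L}(\mathcal C)\to b'$ and $P_{u_L}\to P$. If $b'\le Q(\mathcal C)$, testing on $\mathcal C$ gives an asymptotic TV distance of at least $b-Q(\mathcal C)$. If $b'=1$, it gives at least $1-b$.

Now suppose that $Q(\mathcal C)<b'<1$. Every $u\in U_L$ with $P_u(\mathcal C)\ge b_L$ satisfies $\mathcal E(u_L)\le\mathcal E(u)+o(L^{-d})$. Theorems 4.1 and 4.2 therefore apply at level $b'$, and $P=Q$ on $\operatorname{int}\mathcal C$. For every compact $Y\subset\operatorname{int}\mathcal C$,

$$\liminf\|P_{u_L}-P^\star\|_{\rm TV}\ \ge\ P^\star(Y)-P(Y)=\Big(\frac b{Q(\mathcal C)}-1\Big)Q(Y).$$

Letting $Y\uparrow\operatorname{int}\mathcal C$ proves (a) and (b).

For (c), Theorem 4.1 shows that every satisfaction rate below $1$ can be met with excess loss $O(L^{-d})$. A fixed positive multiplier thus forces $b_L\to1$. Since $Q(\mathcal C^c)>0$, the data-processing inequality for the partition $\{\mathcal C,\mathcal C^c\}$ gives $\mathrm{KL}(Q\|P_{u_L})\to\infty$. ∎

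## Appendix F. Limitations

1. The results concern global near-minimizers of the population objective, with exact ODE sampling. They do not show that gradient descent on a particular network reaches these fields, and they do not conflict with the experiments in [1].
2. The limit $L\to\infty$ is taken in fixed dimension. We prove no rate of convergence to the atomic laws.
3. The class $U_L$ restricts only the first spatial derivative. Uniform bounds on higher derivatives, or noise in the sampler, give different variational problems that are not covered here.
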